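# Learning from Biased Data: An Exponential Computational Barrier under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertail et al. (2021) correct sampling bias by fitting a parametric density ratio to known target moments and then reweighting the empirical risk. Their $n^{-1/2}$ guarantee concerns an exact minimizer of the moment criterion. We show that, under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no subexponential-time learner has a comparable guarantee, even for their quadratic example. Our instances have $p$ parameters ranging over a box, $O(p)$ moments and bounded weights. Their moment map is bi-Lipschitz on the whole box, with constants independent of $p$. The reweighted estimator then has excess risk $O(\sqrt{p/n})$, yet reaching a small constant excess risk takes time $2^{\Omega(p)}$ in the worst case. Grid search matches this order. Assuming only $\mathrm{NP}\ne\mathrm{RP}$, we exclude polynomial time for constants $p^\tau$ and accuracy $p^{-\tau}$, for every $\tau>0$. The main tool turns a local Boolean map that is bi-Lipschitz for the Hamming distance into a bi-Lipschitz quadratic map on a solid cube.

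## 1. Introduction

Suppose that a predictive rule $\theta$ is judged by its risk $\mathcal R_{P_T}(\theta)=\mathbb E_{P_T}[\ell(Z,\theta)]$ under a target law $P_T$, while the training sample $Z_1,\dots,Z_n$ follows a source law $P_S$. Bertail et al. (2021) treat the case where $dP_T/dP_S=g(\cdot,\alpha_*)$ lies in a parametric class and a vector of moments $\mathbf M=\mathbb E_{P_T}[\mathbf m(Z)]$ is known. Their reweighted empirical risk minimizer (Rw-ERM) first solves

$$
\hat\alpha\in\arg\min_{\alpha\in\mathcal A}\Psi_n(\alpha),\qquad
\Psi_n(\alpha)=\Big\|\frac1n\sum_{i=1}^n g(Z_i,\alpha)\mathbf m(Z_i)-\mathbf M\Big\|. \tag{1}
$$

It then minimizes $\sum_i g(Z_i,\hat\alpha)\ell(Z_i,\theta)$. Under boundedness and complexity conditions, and provided that the population criterion grows linearly away from $\alpha_*$, the excess risk is of order $n^{-1/2}$.

For their running example $g(z,\alpha)=\alpha^TW(z)\alpha$, problem (1) is not convex. Their analysis sets optimization aside, and their experiments use gradient descent with restarts. We ask whether any efficient learner, with or without reweighting, can inherit the guarantee.

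Under Gap-ETH the answer is negative, even with much stronger assumptions than theirs. In our instances the source is uniform, the entire target law of the features is published, and the second step of Rw-ERM is a weighted majority vote. Moreover, the moments identify every parameter in a box with a strength that does not deteriorate with the dimension. Rw-ERM needs only $O(p)$ observations for constant accuracy, but every learner needs time $2^{\Omega(p)}$ in the worst case (Theorem 1).

The difficulty is to reconcile hardness with this uniform identification. Solving quadratic equations is classically NP-hard, and Fickus et al. (2014) prove hardness of phase retrieval, but with too few measurements for injectivity. Paradise (2020) proves hardness for stable satisfiability instances. Stability there compares an assignment with the set of solutions, whereas we must separate every pair of points in a convex set. Recovering a graphical model from its moments is also hard (Bresler et al., 2014; Montanari, 2015), and so is sampling from a law with prescribed moments (Kurkin et al., 2026). Those problems have exponentially large sample spaces. Ours has $O(p)$ points, and its moment map is easy to evaluate.

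On the positive side, nearly isometric quadratic measurements have no spurious local minima (Bhojanapalli et al., 2016; Zhang et al., 2019). We know of no earlier result showing that a quadratic map with bounded condition number on a box can be exponentially hard to invert.

Section 2 defines the instances and the complexity assumption. Section 3 states the upper bounds, the reduction and the lower bounds. Section 4 concludes, and complete proofs follow it.

## 2. Theoretical Framework

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_S$ for the norm of $L^2(P_S)$, and $d_H$ for the Hamming distance. Let $q$ be a power of $4$, let $p=q+1$, and take the parameter set

$$
\mathcal A=[1/2,1]\times[-q^{-1/2},q^{-1/2}]^q .
$$

Its diameter is bounded independently of $p$.

An observation is $Z=(X,Y)\in\mathcal Z=\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a binary cube with $d+1$ points. The source $P_S$ is uniform. The vector $\mathbf m$ lists all $\pm1$-valued parity functions of $X$, including the constant one. These functions are orthonormal, and knowing $\mathbf M$ amounts to knowing the target law of $X$.

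The link is $g_\alpha(z)=g(z,\alpha)=\alpha^TW(z)\alpha$, with every $W(z)$ positive definite. The target is $P_T=g_{\alpha_*}P_S$ for some interior point $\alpha_*$ of $\mathcal A$. Set

$$
\Gamma(\alpha)=\mathbb E_{P_S}[g_\alpha(Z)\mathbf m(Z)],\qquad
\Psi_\infty(\alpha)=\|\Gamma(\alpha)-\mathbf M\|.
$$

The task is to predict $Y$ from $X$ under the 0–1 loss. All classifiers are allowed, and $\mathcal E(\theta)$ denotes the excess $P_T$-risk over the Bayes classifier.

**Definition 1.** (Regular instances) *For $K\ge1$, an instance is $K$-regular if $d+1\le Kp$ and, for all $\alpha,\alpha'\in\mathcal A$,*

$$
K^{-1}\le g_\alpha\le K,\qquad
\|g_\alpha-g_{\alpha'}\|_S\le K\|\alpha-\alpha'\|, \tag{2}
$$

$$
\|\Gamma(\alpha)-\Gamma(\alpha')\|\ge K^{-1}\|\alpha-\alpha'\|. \tag{3}
$$

By Bessel's inequality, (2) makes $\Gamma$ a $K$-Lipschitz map. It is therefore bi-Lipschitz, with condition number at most $K^2$.

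**Remark 1.** (Relation to the original assumptions) A $K$-regular instance satisfies Assumptions 1–5 of Bertail et al. (2021). In their notation, one may take $c=1/K$, $K_1=K$ and $L=K_2=K\sqrt{2Kp}$. Their identification conditions only compare $\alpha$ with $\alpha_*$, while (3) compares all pairs.

A *learner* is a randomized algorithm that receives the tables of $W$ and $\mathbf M$, may draw source observations at unit cost, and outputs the table of a classifier. In statements about running time, the input entries are rationals of at most $p$ bits. The learner may use the fact that $P_S$ is uniform, so the obstacle studied here is purely computational.

We use the bounded-occurrence form of the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017).

**Assumption 1.** (Randomized Gap-ETH) *There are constants $\delta_0,\eta_0>0$ and $D_0\in\mathbb N$ with the following property. Consider 3-CNF formulas on $N$ variables, each variable occurring in at most $D_0$ clauses. No randomized algorithm running in time $O(2^{\delta_0N})$ distinguishes, with error probability at most $1/3$, the satisfiable formulas from those in which every assignment violates more than $\eta_0N$ clauses.*

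Some complexity assumption is unavoidable: if $\mathrm P=\mathrm{NP}$, then (1) can be minimized over a fine grid in polynomial time.

## 3. The Cost of Semi-Parametric Transfer

### 3.1. Upper Bounds

On regular instances, Rw-ERM attains the usual rate for classification on $O(p)$ cells from unbiased data.

**Proposition 1.** *On every $K$-regular instance, Rw-ERM satisfies*

$$
\mathbb E\,\mathcal E(\hat\theta)\le5K^4\sqrt{p/n}.
$$

*For $r\in(0,1)$, restricting (1) to a suitable grid of at most $(C/r)^p$ points adds at most $K^3r$ to this bound, where $C$ is universal.*

For fixed $K$, any fixed accuracy is thus attainable with $O(p)$ observations in time $2^{O(p)}$. A small enough condition number removes the need for exhaustive search. The next statement is an elementary counterpart, on a box, of the near-isometry results cited above.

**Proposition 2.** *Suppose that $c\|\alpha-\alpha'\|\le\|\Gamma(\alpha)-\Gamma(\alpha')\|\le\kappa c\|\alpha-\alpha'\|$ on $\mathcal A$, with $c>0$ and $\kappa<\sqrt5$. Put $\mu=(5-\kappa^2)/4$. From any point of $\mathcal A$, a projected gradient step on $\Psi_\infty^2/2$ with step size $\mu/(\kappa^4c^2)$ multiplies the squared distance to $\alpha_*$ by at most $1-\mu^2/\kappa^4$.*

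### 3.2. A Two-Stage Reduction

The reduction passes through a discrete version of (3).

**Definition 2.** (Local expanding maps) *A $(k,D)$-map is a map $f=(f_e)_{e\in E}:\{0,1\}^N\to\{0,1,2\}^E$ such that each $f_e$ is given by a table on a nonempty set $S_e$ of at most $k$ variables, and each variable lies in at most $D$ of these sets. It is expanding if*

$$
d_H(f(a),f(a'))\ge d_H(a,a')/D\qquad\text{for all }a,a'\in\{0,1\}^N.
$$

The first stage hides a nearly satisfying assignment as a preimage under such a map.

**Proposition 3.** *Fix $\epsilon\in(0,1/4)$, $\eta_1>0$ and $D_0$. There are constants $k,D\ge2$ and a randomized polynomial-time procedure with the following behavior. Given a 3-CNF formula on $N$ variables, each occurring in at most $D_0$ clauses, it outputs a $(k,D)$-map $f$ on $N$ bits and a word $b$. If the formula is satisfiable and $N$ is large, then with probability at least $2^{-7\epsilon N}$ the map is expanding and $b=f(a^*)$ for some $a^*$ violating at most $\eta_1N$ clauses.*

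The proof builds on isolation by hashing (Valiant and Vazirani, 1986), its sparse version (Calabro et al., 2008), and expander codes (Sipser and Spielman, 1996). It also uses a local version of a device from the theory of injective one-way functions, in which an invalid witness is revealed by the output (Grollmann and Selman, 1988). Applebaum (2017) connects Gap-ETH and local functions in the opposite direction, deriving it from exponential hardness of inversion under a regularity condition.

The second stage passes from bits to a convex parameter set.

**Proposition 4.** *For every $k$ there is a constant $A$ such that the following holds. Given a $(k,D)$-map $f$ on $N$ bits, with $D\ge2$, and a word $b$, put $K=D^A$. In time polynomial in $N$ and $D$, one can construct tables $W$ and $\mathbf M$ with $N<p\le KN$ and entries of $O_k(\log p)$ bits. If $f$ is expanding and $b=f(a^*)$, then:*

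*(i) the tables describe a $K$-regular instance;*

*(ii) from any classifier $\theta$ one can read off $\hat a\in\{0,1\}^N$ with $d_H(\hat a,a^*)\le KN\,\mathcal E(\theta)$.*

**Remark 2.** (Why the usual encoding fails) A bit is usually encoded by the equation $x_i(1-x_i)=0$. This map takes the same value at $x_i$ and $1-x_i$ along the whole interval, so injectivity on Boolean points gives no control of the interior. Our encoding can lose information locally only at the midpoint of two Boolean configurations with the same output, and only in the direction joining them. Expansion prevents these local losses from fitting together.

### 3.3. Main Results: Lower Bounds

**Theorem 1.** *Under Assumption 1, there are constants $K\ge1$ and $c_1,\varepsilon_0>0$ with the following property. For every learner running in time at most $2^{c_1p}$, there are $K$-regular instances with arbitrarily large $p$ on which*

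$$
\mathbb E\,\mathcal E(\hat\theta)>\varepsilon_0 .
$$

By Proposition 1, the exponential order is optimal. The theorem also limits any trade of data against computation. A learner whose running time is polynomial in $n$ and $p$ cannot guarantee an excess risk of $2^{o(p)}n^{-\gamma}$ on these instances, for any $\gamma>0$. Otherwise, taking $n$ of order $2^{c'p}$ with $c'$ small would contradict the theorem.

A weaker hypothesis suffices if the constants may grow slowly.

**Theorem 2.** *Suppose that $\mathrm{NP}\ne\mathrm{RP}$, and let $\tau>0$. No learner running in time polynomial in $p$ has $\mathbb E\,\mathcal E(\hat\theta)\le p^{-\tau}$ on all $p^\tau$-regular instances with $p$ large.*

## 4. Conclusion

On regular instances, known target moments remove the statistical cost of sampling bias up to a constant factor. Under Gap-ETH, an exponential computational cost remains in the worst case. Conditions that only bound the conditioning of the moment map by an arbitrary constant therefore cannot justify an efficient version of Rw-ERM.

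Two questions are left open. The condition number in Theorem 1 is an unspecified constant, so the threshold between it and $\sqrt5$ is undetermined. Also, our identification bound holds on a box, and we do not know whether the same hardness is compatible with dimension-free identification, up to sign, on a full Euclidean sphere.

## Technical Proofs

We use twice the midpoint identity for a map $F$ of degree at most two, familiar from the quadratic case of the Jacobian conjecture. With $J_F$ the Jacobian matrix, it reads

$$
F(u)-F(u')=J_F\Big(\frac{u+u'}2\Big)(u-u'). \tag{4}
$$

### Proof of Proposition 1

Let $P_n$ be the empirical law and $\chi=\|dP_n/dP_S-1\|_S$. Then $\mathbb E\chi^2=(|\mathcal Z|-1)/n\le2Kp/n$. By Bessel's inequality,

$$
|\Psi_n(\alpha)-\Psi_\infty(\alpha)|\le\|g_\alpha\,(dP_n/dP_S-1)\|_S\le K\chi
\qquad\text{for all }\alpha\in\mathcal A.
$$

Suppose that (1) is minimized over a subset of $\mathcal A$ containing a point within distance $r$ of $\alpha_*$. For exact minimization $r=0$, and for $r>0$ a product grid with at most $(C/r)^p$ points suffices. Then $\Psi_\infty(\hat\alpha)\le2K\chi+Kr$, so (2) and (3) give

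$$
\|g_{\hat\alpha}-g_{\alpha_*}\|_S\le2K^3\chi+K^3r.
$$

The $\ell_1$ distance between the measures $g_{\hat\alpha}P_n$ and $P_T$ is therefore at most $3K^3\chi+K^3r$. This distance bounds $\mathcal E(\hat\theta)$, because $\hat\theta$ minimizes the risk under the first measure and differences of losses lie in $[-1,1]$. Taking expectations proves the claim. □

### Proof of Proposition 2

All singular values of $J_\Gamma$ on $\mathcal A$ lie in $[c,\kappa c]$. Put $\Delta=\alpha-\alpha_*$ and $v_s=J_\Gamma(\alpha_*+s\Delta)\Delta$. By (4), $\Gamma(\alpha)-\mathbf M=v_{1/2}$. Since $v_0=2v_{1/2}-v_1$, the gradient $\nabla$ of $\Psi_\infty^2/2$ at $\alpha$ satisfies

$$
\langle\nabla,\Delta\rangle=\langle v_1,v_{1/2}\rangle
=\frac{\|v_1\|^2+4\|v_{1/2}\|^2-\|v_0\|^2}{4}\ge\mu c^2\|\Delta\|^2 .
$$

Also $\|\nabla\|\le\kappa^2c^2\|\Delta\|$. Expanding $\|\Delta-\mu\nabla/(\kappa^4c^2)\|^2$ gives the stated factor, and projection onto $\mathcal A$ does not increase the distance to $\alpha_*$. □

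### Proof of Proposition 3

Bit vectors are added modulo $2$, and $|z|$ is the Hamming weight. Write $V(m,r)=\sum_{i\le r}\binom mi$. For fixed $C$, one has $V(CN,\eta N)\le2^{\epsilon N}$ once $\eta$ is small enough. Constants in this proof depend only on $\epsilon,\eta_1,D_0$.

**Step 1: separating nearby assignments.** Let each variable send eight edges to independent uniform choices among $m'=\lfloor\epsilon N/3\rfloor$ checks. The probability that some set of $s$ variables has fewer than $6s$ neighbors is at most

$$
\binom Ns\binom{8s}{2s}\Big(\frac{8s}{m'}\Big)^{2s}\le(Cs/N)^s.
$$

Choose $\gamma>0$ so that these bounds sum to at most $1/3$ over $1\le s\le\gamma N$, and so that $V(N,\gamma N)\le2^{\epsilon N}$. If $8s$ edges reach at least $6s$ checks, then at least $4s$ checks receive exactly one of them.

Split the edges at each check into as few groups of size at most $\lceil8N/m'\rceil$ as possible. There are at most $2m'\le\epsilon N$ groups. Let $Gz$ list the parities of $z$ over the groups. With probability at least $2/3$,

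$$
|Gz|\ge|z|\qquad\text{whenever }|z|\le\gamma N. \tag{5}
$$

**Step 2: isolating an assignment from distant ones.** Put $J=\lceil1/\epsilon\rceil$, and choose $\eta>0$ such that

$$
J\eta\le\eta_1,\qquad V(D_0N,J\eta N)\le2^{\epsilon N},\qquad V(2N,2\eta N)\le2^{\epsilon N}.
$$

Let $r(a)$ be the indicator vector of the clauses violated by $a$, and let $U_j=\{a:|r(a)|\le j\eta N\}$. For a satisfiable formula, $|U_0|\ge1$ and $|U_J|\le2^N$. Hence some $j<J$ satisfies

$$
|U_{j+1}|\le2^{\epsilon N}|U_j|. \tag{6}
$$

Fix this $j$ and set $\nu=\lceil\log_2|U_{j+1}|+2\epsilon N\rceil+3$, which is at most $2N$ for large $N$. The procedure guesses $\nu$ uniformly in $\{1,\dots,2N\}$. We condition on a correct guess.

Draw a binary matrix $H$ with $\nu$ independent rows. Each row is a sum of $k_0$ independently and uniformly drawn variables, each multiplied by an independent fair bit. If $|z|\ge\gamma N/2$, a row takes either given value at $z$ with probability at most

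$$
\tfrac12\big(1+(1-\gamma/2)^{k_0}\big)\le2^{-1+\epsilon/2},
$$

for a large enough constant $k_0$. Consequently

$$
\mathbb P(|Hz|\le2\eta N)\le2^{2\epsilon N-\nu}\le\frac1{8|U_{j+1}|}.
$$

Call $a\in U_j$ *isolated* if $|H(a+a')|>2\eta N$ for all $a'\in U_{j+1}$ with $|a+a'|\ge\gamma N/2$. Each $a\in U_j$ is isolated with probability at least $7/8$. By Markov's inequality, at least half of $U_j$ is isolated with probability at least $3/4$.

Call a row *heavy* if one of its variables was drawn more than $D_1$ times in total, and *light* otherwise. Given one draw, the expected number of other draws of the same variable is at most $2k_0$. The expected number of heavy rows is thus at most $4k_0^2N/D_1$. Taking $D_1=\lceil16k_0^2/\eta\rceil$, there are at most $\eta N$ heavy rows with probability at least $3/4$. Both properties of $H$ hold together with probability at least $1/2$.

Fix such an $H$. Two isolated points with the same image are within distance $\gamma N/2$, so the isolated points have at least $|U_j|2^{-\epsilon N-1}$ distinct images. The procedure draws $h\in\{0,1\}^\nu$ uniformly. By (6), with probability at least $2^{-4\epsilon N-5}$ we have $h=Ha^*$ for some isolated $a^*$. Fix the first such point.

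The procedure also guesses $Ga^*$, and guesses $r(a^*)$ among vectors of weight at most $J\eta N$. Each guess is correct with probability at least $2^{-\epsilon N}$. All the favorable events so far hold with probability at least

$$
\frac23\cdot\frac1{2N}\cdot\frac12\cdot2^{-6\epsilon N-5}\ge2^{-7\epsilon N}
$$

for large $N$.

To each clause and each light row attach an *alarm* $\sigma(a)\in\{0,1\}$. It equals $1$ when the corresponding coordinate of $r(a)$ or $Ha$ differs from its guessed value. On the favorable event, $a^*$ raises no alarm, and

$$
|a+a^*|\ge\gamma N/2\quad\Longrightarrow\quad a\text{ raises at least }\eta N\text{ alarms}. \tag{7}
$$

Indeed, if $a\notin U_{j+1}$, then $|r(a)|-|r(a^*)|>\eta N$. If $a\in U_{j+1}$, isolation gives more than $2\eta N$ differing rows, of which at most $\eta N$ are heavy.

**Step 3: separating all distant pairs.** There are $O(N)$ alarms. Join them to the variables by a bipartite multigraph of bounded degree in which any $\eta N$ alarms and any $\gamma N$ variables span at least $c_0N$ edges, for a constant $c_0>0$.

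To obtain it, embed each of the two sets in an explicit $D_2$-regular expander on $N'=O(N)$ vertices, with normalized second absolute eigenvalue at most $\lambda$. By the expander mixing lemma, vertex sets of sizes $s,s'$ span at least $D_2(ss'/N'-\lambda\sqrt{ss'})$ edges (Hoory et al., 2006). A small enough constant $\lambda$ suffices.

Let $f(a)$ consist of $Ga$ and of the integers

$$
\sigma(a)(1+a_i)\in\{0,1,2\},\qquad(\sigma,i)\text{ an edge}. \tag{8}
$$

Let $b$ consist of the guess for $Ga^*$, followed by zeros. Whatever the random choices, each output involves boundedly many variables and each variable occurs in boundedly many outputs.

On the favorable event, $b=f(a^*)$, and $a^*$ violates at most $\eta_1N$ clauses. Consider any $a,a'$. If $|a+a'|\le\gamma N$, then (5) gives $d_H(f(a),f(a'))\ge d_H(a,a')$. Otherwise one of the two points, say $a$, satisfies the premise of (7). At least $c_0N$ edges then join an alarm raised by $a$ to a variable with $a_i\ne a_i'$. On each such edge, (8) equals $1+a_i$ at $a$ and lies in $\{0,1+a_i'\}$ at $a'$. Hence $d_H(f(a),f(a'))\ge c_0N\ge c_0\,d_H(a,a')$. The map is therefore expanding for a large enough constant $D$. □

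### Proof of Proposition 4

Here $C$ denotes constants depending only on $k$. The core of the proof is the following lemma.

**Lemma 1.** *From a $(k,D)$-map $f$ with $D\ge2$, one can construct in polynomial time a map $F$ of degree at most two on $\mathbb R^{q_0}$, where $N\le q_0\le CDN$, with these properties.*

*(a) It has at most $Cq_0$ components. Each involves at most $C$ coordinates and has coefficients in a finite set of rationals depending only on $k$. Each coordinate occurs in at most $CD$ components.*

*(b) Each $a\in\{0,1\}^N$ has a lift $u(a)\in\{-1,1\}^{q_0}$, whose first $N$ coordinates are $2a_i-1$, such that $F(u(a))$ consists of $f(a)$ followed by zeros.*

*(c) If $f$ is expanding, then $\|F(u)-F(u')\|\ge D^{-C}\|u-u'\|$ on $[-2,2]^{q_0}$.*

*Proof.* We work in coordinates ranging over $[-1/2,3/2]$ and apply the change of variables $x\mapsto2x-1$ at the end.

**Construction.** We use the variables of the local marginal relaxation of a graphical model (Wainwright and Jordan, 2008), without positivity constraints. Take $x\in\mathbb R^N$ and, for each $e$, a vector $\pi_e$ indexed by $\{0,1\}^{S_e}$ with entries summing to one. Its entry at the zero configuration is eliminated by this relation, and the others are free coordinates. Dropping the index $e$ from $\pi_e$, let $F_e$ list

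$$
\pi_a\pi_{a'}\ \ (a\ne a'),\qquad
\rho_i:=x_i-\sum_aa_i\pi_a,\qquad
\rho_i\pi_a,\qquad
\sum_af_e(a)\pi_a, \tag{9}
$$

where $i\in S_e$ and $a,a'\in\{0,1\}^{S_e}$. Let $F$ collect all the $F_e$. Property (a) is immediate. For (b), let $x$ be the given Boolean point and $\pi_e$ the indicator of its restriction to $S_e$. The first three families in (9) then vanish, and the last gives the value of $f_e$.

**Local kernels.** Suppose that the derivative of $F_e$ at $(x,\pi)$ annihilates a nonzero direction $(v,w)$. Here $x$ and $v$ are restricted to $S_e$, and $\sum_aw_a=0$. The second family in (9) gives $v_i=\sum_aa_iw_a$, so $w\ne0$.

The first family says that $\pi w^T+w\pi^T$ is diagonal. Its vector of row sums is $w$, whence

$$
\pi w^T+w\pi^T=\operatorname{diag}(w).
$$

The left side has rank at most two. Thus $w=\lambda(\mathbf 1_a-\mathbf 1_{a'})$ for some $\lambda>0$ and $a\ne a'$. The diagonal entries give $\pi_a=\pi_{a'}=1/2$, and the other entries of row $a$ show that $\pi$ vanishes elsewhere.

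Since the derivative of $\rho_i$ is zero, the third family gives $\rho_iw=0$, so $\rho_i=0$. Using also the last family, we obtain

$$
x=\frac{a+a'}2,\qquad v=\lambda(a-a'),\qquad f_e(a)=f_e(a'). \tag{10}
$$

**Local estimates.** Given any $x$ and $v$, define Boolean points $a^+(s)$ and $a^-(s)$ for $s>0$ by

$$
(a_i^+(s),a_i^-(s))=
\begin{cases}
(1,0)&\text{if }v_i>\sqrt s,\\
(0,1)&\text{if }v_i<-\sqrt s,\\
(\mathbf 1\{x_i>1/2\},\mathbf 1\{x_i>1/2\})&\text{otherwise.}
\end{cases}
$$

Let $T_e$ be the Lebesgue measure of the set of $s>0$ with $f_e(a^+(s))\ne f_e(a^-(s))$. It depends only on the restrictions of $x$ and $v$ to $S_e$. Writing $v_e$ for the latter, $T_e$ is homogeneous of degree two in $v_e$ and at most $\|v_e\|^2$.

Let $h_e$ be a local direction, consisting of $v_e$ and the free coordinates of $w$, and put $j_e=\|J_{F_e}(x,\pi)h_e\|$. Consider the compact set of pairs formed by a point of the local box and a unit direction $h_e$. By the previous paragraph, $j_e$ has finitely many zeros on this set, and each has $(k+2)^{-1/2}\le\lambda\le1$. Let $\delta$ be the distance to these zeros, with $\delta=1$ if there are none.

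The Łojasiewicz inequality states that if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi$ vanishes wherever $\phi$ does, then $|\psi|^B\le C|\phi|$ for some $B,C$ (Bochnak et al., 1998, Corollary 2.6.7). Only finitely many tables $f_e$ are possible. Hence

$$
\delta^B\le Cj_e, \tag{11}
$$

with $B$ and $C$ depending only on $k$.

Put $\delta_1=\frac12(k+2)^{-1/2}$. Suppose that $\delta\le\delta_1$, and let $a,a',\lambda$ describe a nearest zero as in (10). For $\delta^2<s<(\lambda-\delta)^2$, the restrictions of $a^+(s)$ and $a^-(s)$ to $S_e$ are $a$ and $a'$. For $s>(\lambda+\delta)^2$, these restrictions coincide. In both ranges $f_e$ takes equal values, so

$$
T_e\le\delta^2+4\lambda\delta\le5\delta.
$$

In addition, $\|v_e\|\ge\lambda-\delta\ge\delta_1$.

Now fix $\zeta\in(0,\delta_1]$. If $\delta\le\zeta$, then $T_e\le5\zeta$. Otherwise (11) gives $T_e\le1\le C\zeta^{-2B}j_e^2$. Likewise, either $\|v_e\|\ge\delta_1$ or $j_e\ge\delta_1^B/C$. By homogeneity, every local direction satisfies

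$$
T_e\le5\zeta\|h_e\|^2+C\zeta^{-2B}j_e^2,\qquad
\|h_e\|^2\le C(\|v_e\|^2+j_e^2). \tag{12}
$$

**Summation.** Take a point of the full box and a direction $h$ with $x$-component $v$. Put $j^2=\|J_Fh\|^2=\sum_ej_e^2$. We integrate over level sets, as in the proof of Cheeger's inequality. Since $\int_0^\infty d_H(a^+(s),a^-(s))\,ds=\|v\|^2$, expansion and (12) give

$$
\frac{\|v\|^2}D\le\sum_eT_e\le C\zeta D\|v\|^2+C\zeta^{-2B}j^2 .
$$

Take $\zeta$ to be a small constant multiple of $D^{-2}$, so that the first term on the right is at most half the left side. Then $\|v\|^2\le CD^{4B+1}j^2$. The second inequality in (12) yields

$$
\|h\|^2\le CD\|v\|^2+Cj^2\le CD^{4B+2}j^2.
$$

This holds at every point of the convex box, so (4) proves (c). □

**The statistical instance.** Increase the number of coordinates to the next power of four, denoted $q$. For each new coordinate $u_j$, append the component $u_j$ to $F$ and set $u_j(a)=1$. Then append constant components equal to $1$, so that they make up at least half of all components and the total number $\Lambda$ is a power of two with $q\le\Lambda\le Cq$. Properties (a) and (c) persist, and $F(u(a))$ is still determined by $f(a)$.

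Identify $\mathcal X$ with $\{1,\dots,\Lambda\}\times\{-1,1\}$, and write $z=(l,\xi,y)$. Let $j(l)\in\{1,\dots,q\}$ be congruent to $l$ modulo $q$. Let $I_l$ consist of $j(l)$ and the indices of the coordinates occurring in the component $F_l$. For $\alpha=(t,\beta)$ with $t\ne0$, put $u=\sqrt q\,\beta/t$ and

$$
g(z,\alpha)=t^2\Big\{1+\frac{\|u\|^2}q+\frac1{|I_l|}\sum_{j\in I_l}u_j^2
+\omega\big(\xi F_l(u)+y\,u_{j(l)}\big)\Big\}. \tag{13}
$$

This is a quadratic form in $\alpha$ with rational coefficients, and it defines $W(z)$. Choose the rational $\omega>0$, depending only on $k$, so that

$$
\omega\big(|F_l(u)|+|u_{j(l)}|\big)\le\frac12\Big(1+\frac1{|I_l|}\sum_{j\in I_l}u_j^2\Big)
\qquad\text{for all }l\text{ and }u\in\mathbb R^q.
$$

Then $g(z,\alpha)\ge\|\alpha\|^2/2$, so $W(z)$ is positive definite. On $\mathcal A$ we have $u\in[-2,2]^q$ and $1/8\le g\le4$.

Suppose that $b=f(a^*)$. Let $u^*=u(a^*)$ and $\alpha_*=3^{-1/2}(1,u^*/\sqrt q)$, an interior point of $\mathcal A$. Then

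$$
g(z,\alpha_*)=1+\frac\omega3\big(\xi F_l(u^*)+y\,u^*_{j(l)}\big). \tag{14}
$$

This is a probability density with respect to $P_S$. Its average over $y$ depends on $a^*$ only through $b$. Thus $\mathbf M$ can be computed from $b$, and we use the same formula for an arbitrary word $b$. All table entries have $O_k(\log p)$ bits.

**Regularity.** On $\mathcal A$,

$$
|g(z,\alpha)-g(z,\alpha')|\le C\|\alpha-\alpha'\|+C\sqrt q\sum_{j\in I_l}|\beta_j-\beta'_j|.
$$

Each $I_l$ has at most $C$ elements, and each index belongs to at most $CD$ of these sets. Squaring and averaging gives $\|g_\alpha-g_{\alpha'}\|_S\le C\sqrt D\,\|\alpha-\alpha'\|$.

Next put $\Delta=\|\Gamma(\alpha)-\Gamma(\alpha')\|$. By Parseval's identity, $\Delta$ is the $L^2(P_S)$ norm of the average of $g_\alpha-g_{\alpha'}$ over $y$. Keeping only the part that is odd in $\xi$ gives

$$
\Delta\ge\frac\omega{\sqrt\Lambda}\,\|t^2F(u)-t'^2F(u')\|.
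$$

The constant components yield $|t-t'|\le|t^2-t'^2|\le C\Delta$. Since $t\ge1/2$ and $|F_l|\le C$ on the box, it follows that $\|F(u)-F(u')\|\le C\sqrt q\,\Delta$. For expanding $f$, Lemma 1(c) and the relation $\beta=tu/\sqrt q$ now give $\|\alpha-\alpha'\|\le D^C\Delta$. As $d+1=2\Lambda\le Cp$ and $p\le CDN$, statement (i) holds for large enough $A$.

**Decoding.** By (14), the Bayes label at $(l,\xi)$ is $u^*_{j(l)}$, and

$$
\mathcal E(\theta)=\frac\omega{6\Lambda}\,\#\{(l,\xi):\theta(l,\xi)\ne u^*_{j(l)}\}.
$$

Set $\hat a_i=(1+\theta(i,1))/2$ for $i\le N$. Then $d_H(\hat a,a^*)\le6\Lambda\mathcal E(\theta)/\omega\le CDN\mathcal E(\theta)$, which proves (ii). □

### Proof of Theorem 1

Apply Proposition 3 with $\epsilon=\min(\delta_0,1)/10$ and $\eta_1=\eta_0/2$. Let $K$ be the constant then supplied by Proposition 4, and set

$$
c_1=\epsilon/K,\qquad\varepsilon_0=\eta_0/(4KD_0).
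$$

Suppose that a learner runs in time $2^{c_1p}$ and has expected excess risk at most $\varepsilon_0$ on all $K$-regular instances with $p$ large. Given a formula, perform $\lceil2^{8\epsilon N}\rceil$ independent trials of the following form.

1. Generate $(f,b)$ and build the tables of Proposition 4.
2. Run the learner for at most $2^{c_1p}\le2^{\epsilon N}$ steps, supplying uniform source observations.
3. If it returns a classifier, decode $\hat a$ and count the clauses it violates.

Accept if some $\hat a$ violates at most $\eta_0N$ clauses. A formula with no such assignment is never accepted.

If the formula is satisfiable, a trial meets the conclusion of Proposition 3 with probability at least $2^{-7\epsilon N}$. Conditionally on this, Markov's inequality gives $\mathcal E(\hat\theta)\le2\varepsilon_0$ with probability at least $1/2$. In that case $d_H(\hat a,a^*)\le\eta_0N/(2D_0)$. Each variable affects at most $D_0$ clauses, so $\hat a$ violates at most $\eta_0N$ clauses.

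The acceptance probability therefore tends to one. The total time is $2^{9\epsilon N}\operatorname{poly}(N)=O(2^{\delta_0N})$, contradicting Assumption 1. □

### Proof of Theorem 2

By Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF formula.

Take such a formula, with $N_0$ variables and $m_0$ clauses. Use the violation indicators of its clauses as alarms, and form the outputs (8) for all clause–variable pairs. The solution is mapped to zero. Of any two distinct assignments, at least one raises an alarm, so the map is injective. It is therefore an expanding $(4,D)$-map with $D=2m_0N_0$.

Let $K=D^A$, with $A$ an integer as in Proposition 4 for $k=4$. Take $R=(4KN_0)^{\lceil1/\tau\rceil}$ disjoint copies of the map. This is again an expanding $(4,D)$-map, on $N=RN_0$ bits. With $b=0$, Proposition 4 gives an instance of polynomial size with $p^\tau\ge4KN_0$. In particular, it is $p^\tau$-regular.

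A learner with expected excess risk at most $p^{-\tau}$ would yield, with probability at least $1/2$,

$$
d_H(\hat a,a^*)\le2KRN_0\,p^{-\tau}\le R/2.
$$

At least one of the $R$ blocks of $\hat a$ would then be the solution, and checking the blocks would find it. A polynomial-time learner of this kind thus implies $\mathrm{NP}=\mathrm{RP}$. □
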